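# Short paths to global coherence: How much can small motifs tell?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately do small motifs determine the correlations in a linear stochastic network? Hu, Trousdale, Josić and Shea-Brown wrote the network-averaged correlation of order $k$ in terms of series of motif cumulants. These series can diverge on stable networks, and their convergence may be only geometric.

We strengthen this result in three ways, for unweighted directed networks at zero frequency. First, we use cycle motifs to obtain a resummation that converges whenever the propagation matrix exists. Second, we fix $k\ge2$, the connection probability $p$, the effective coupling $g$ with $0<|g|p<1$, and a bound $R>1/(1-|g|p)$ on the norm of the propagation matrix. We prove that, over networks of all sizes, the least worst-case error of any prediction from motif cumulants with at most $K$ edges is
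$$\left(\frac{(1+o(1))\,k\,g^2p(1-p)}{K}\right)^{K/2}\qquad(K\to\infty).$$
Third, under the same assumptions, knowing the frequencies of all motifs with at most $K$ edges can reduce the quantity in parentheses by at most a factor of 8.

## I. Introduction

The wiring of a large network is usually observed a few nodes at a time, while its function depends on the joint activity of the whole population. For linear dynamics, path expansions connect the two scales: average correlations are sums of the frequencies of branching motifs [3, 4].

Hu, Trousdale, Josić and Shea-Brown resummed these expansions using *motif cumulants*, first for covariances [2] and then for correlations of every order [1]. They found numerically that a few cumulants often suffice, and that heterogeneity slows convergence. The method was later applied to transfer functions [5] and to the dimension of activity [6]. Related expansions treat point processes [7] and nonlinear dynamics [8, 9]. The exact resummations in [1, 5] assume that the cumulant series converge, which [5] expresses as a condition on the spectral radius of a projected connectivity matrix.

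This leaves three questions. Can the convergence assumption be dropped? What is the best accuracy that motif cumulants of a given size can guarantee, however heterogeneous the network? Would motifs of other shapes do much better?

We remove the convergence assumption in Sec. III. In Sec. IV we find the optimal worst-case error, including the constant in its base, for fixed connection probability, subcritical mean coupling and bounded propagation matrix. It decays faster than any exponential in the motif size, uniformly in the number of nodes, and needs no division into subpopulations. In Sec. V we show that, in the same setting, other motifs can change the base only by an absolute factor. We know of no earlier matching bounds for this problem.

Several of our tools are classical. Sec. III applies the Fredholm theory of Carleman and Smithies [10]. The upper bound in Sec. IV uses a determinant estimate of the kind behind Moret's theorem on superlinear convergence of GMRES [11], and is in the spirit of moment matching in Gauss quadrature [12]. Its additional ingredient is an inequality for two networks that share their motif statistics. Sec. V hides a global twist from small patterns, an idea familiar from the graphs of Cai, Fürer and Immerman [13].

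## II. Linear dynamics and motif statistics

### A. The model

As in [1], the activities of $N$ nodes obey
$$Y_i=X_i+A*\sum_j wW^0_{ij}Y_j .$$
Here the $X_i$ are i.i.d. stationary processes, $A$ is a response kernel and $w$ is the connection strength. A *network* is a matrix $W^0\in\{0,1\}^{N\times N}$, with self-connections allowed. Its connection probability $p$ is the mean of its entries. We set
$$v=p(1-p),\qquad g=N\tilde A(0)w\in\mathbb R,\qquad T=(W^0)^{\mathsf T}/N .$$

We regard vectors as functions on the nodes and multiply them pointwise. The average over nodes is $\langle h\rangle$, and $\|h\|^2=\langle|h|^2\rangle$. Thus $(Th)(x)=\langle \mathsf W(x,\cdot)h\rangle$ for the *kernel* $\mathsf W(x,y)=W^0_{yx}$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, so $\|T\|_{HS}^2=p$.

Average the zero-frequency polyspectrum of order $k$ over all $k$-tuples of nodes, and divide by its value for one isolated node. By the propagation formula of [1, Sec. V], the result is $N^{1-k}C_k$, where
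$$C_k=\langle f^k\rangle,\qquad f=(I-gT)^{-1}1. \tag{1}$$
We call $C_k$ the *coherence*, and take (1) as its definition whenever $I-gT$ is invertible. Throughout, $k\ge2$.

### B. Moments and cumulants

A *motif* is a directed multigraph $F$, and its *order* is its number of edges. Its *frequency* is the homomorphism density [14]
$$\mathbf E\prod_{(u,u')\in E(F)}\mathsf W(x_u,x_{u'}),$$
where the $x_u$ are independent uniform nodes. The *motif moments* of [1] are the frequencies of $s$ chains leaving a common root:
$$\mu_{n_1,\dots,n_s}=\langle (T^{n_1}1)\cdots(T^{n_s}1)\rangle .$$
Their order is $|n|=\sum n_i$.

The *motif cumulants* $\kappa_{n_1,\dots,n_s}$, with all $n_i\geq1$, are defined recursively by
$$\mu_{n_1,\dots,n_s}=\sum_{b^1,\dots,b^s}\Big(\prod_{i}\prod_{j\ge2}\kappa_{b^i_j}\Big)\sum_{\chi}\prod_{S\in\chi}\kappa_{(b^i_1)_{i\in S}} .$$
Here $b^i=(b^i_1,b^i_2,\dots)$ runs over the compositions of $n_i$, and $\chi$ over the partitions of $\{1,\dots,s\}$. The moments and the cumulants of order at most $K$ determine each other. With $\Theta h=h-\langle h\rangle$ and $B=\Theta T$, the chain cumulants are $\kappa_n=\langle TB^{n-1}1\rangle$ [1, Appendix D].

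Define the power series
$$M(z)=\sum_{n_1,\dots,n_k\ge0}z^{|n|}\mu_{n_1,\dots,n_k},\qquad q(z)=1-\sum_{n\ge1}\kappa_nz^n,$$
$$\nu_k(z)=\sum_{\chi}\ \prod_{S\in\chi,\,|S|>1}\ \sum_{n_1,\dots,n_{|S|}\ge1}z^{|n|}\kappa_{n_1,\dots,n_{|S|}},$$
where $\chi$ now partitions $\{1,\dots,k\}$. The main result of [1] (Theorems III.1 and V.1 there) is
$$C_k=M(g)=\nu_k(g)/q(g)^k, \tag{2}$$
provided that the series converge absolutely and $|1-q(g)|<1$. In particular, $M=\nu_k/q^k$ near $z=0$.

The proviso matters. Split the nodes into two equal layers, and connect every node of the first layer to every node of the second. Then $T^2=0$, so the network is stable for every $g$, and $C_2=1+g/2+g^2/8$. If $\phi=1$ on the first layer and $\phi=-1$ on the second, then $B1=\phi/4$ and $B\phi=-\phi/4$. Hence
$$\kappa_n=-(-1/4)^n,\qquad \kappa_{n,m}=\langle (B^n1)(B^m1)\rangle=(-1/4)^{n+m}.$$
Both cumulant series in (2) diverge for $|g|\ge4$. For $0<|g|<4$, truncating them at order $K$ leaves an error of exact order $K(|g|/4)^K$.

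### C. Worst-case prediction error

Fix $p\in(0,1)$, $g\ne0$ and $R<\infty$. Let $\mathcal G$ be the class of networks, of any size, with connection probability $p$ and
$$\|(I-gT)^{-1}\|\le R.$$
Define
$$\mathcal E_K=\inf_{\widehat C}\ \sup_{\mathcal G}\ |C_k-\widehat C|,$$
where $\widehat C$ is an arbitrary function of the motif cumulants of order at most $K$. Define $\mathcal E^{\rm all}_K$ in the same way, with $\widehat C$ a function of the frequencies of all motifs of order at most $K$. Each error equals half the supremum of $|C_k-C_k'|$ over pairs in $\mathcal G$ with identical data.

Below, $c$, $K_0$ and implied constants depend only on $k,p,g,R$. The value of $c$ may change between lines.

## III. Cycle cumulants and a resummation that always converges

Let $\gamma_n=\operatorname{tr}B^n$. Expanding $\Theta$ shows that $\gamma_n$ is the frequency $\operatorname{tr}T^n$ of the directed $n$-cycle, plus a polynomial in the chain moments of order at most $n$. Cumulants of cycle motifs have been used for other observables in [5, 6]. They are absent from (2), but they can cancel the poles of its numerator and denominator. Set
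$$D(z)=\exp\Big(-\sum_{n\ge2}\frac{\gamma_nz^n}{n}\Big),\qquad Q=Dq,\qquad P_k=D^k\nu_k .$$
Write $[\Phi]_K$ for the Taylor polynomial of $\Phi$ of degree $K$. Then $[Q]_K$ and $[P_k]_K$ involve only motifs of order at most $K$.

**Theorem III.1.** *For every network, $Q$ and $P_k$ are entire, and*
$$|Q(z)|\le\Lambda(|z|),\qquad |P_k(z)|\le\Lambda(|z|)^k,\qquad \Lambda(r):=(1+r)e^{(1+vr^2)/2}. \tag{3}$$
*Whenever $I-gT$ is invertible, $Q(g)\neq0$ and*
$$C_k=P_k(g)/Q(g)^k. \tag{4}$$
*For all networks in $\mathcal G$ and all $K\ge K_0$,*
$$\left|C_k-\frac{[P_k]_K(g)}{[Q]_K(g)^k}\right|\le cK^{k/2}\left(\frac{e\,kvg^2}{K}\right)^{K/2}. \tag{5}$$

If cycle frequencies are unavailable, a denominator can be fitted by linear least squares. This gives a regularized Padé approximant (see [15] for a related regularization). Put $\|\sum a_nz^n\|_r^2=\sum|a_n|^2r^{2n}$.

**Corollary III.2.** *Let $r=\sqrt{K/(2kv)}$. Among real polynomials $a$ of degree at most $K$ with $a(g)=1$, choose the one minimizing $\|a\|_r^2+\|[aM]_K\|_r^2$. Then $b=[aM]_K$ depends only on the motif cumulants of order at most $K$. For all networks in $\mathcal G$ and all $K\ge K_0$,*
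$$|C_k-b(g)|\le cK^{k}\left(\frac{2e\,kvg^2}{K}\right)^{K/2}.$$

Both statements are proved in Appendix A.

## IV. The best prediction from motif cumulants

The factors $e$ and $2e$ above can be removed, and what remains is optimal. For the lower bounds we assume
$$p\in\mathbb Q,\qquad 0<|g|p<1,\qquad R>\frac1{1-|g|p}. \tag{6}$$
The first condition is necessary for $\mathcal G$ to be nonempty. The other two ensure that the constant kernel $\mathsf W\equiv p$ is stable and satisfies the bound $R$ strictly.

**Theorem IV.1.** *Let $K\geq K_0$.*

*(a) If two networks in $\mathcal G$ have the same motif cumulants of order at most $K$, then*
$$|C_k-C_k'|\le e^{c\sqrt K}\left(\frac{kvg^2}{K}\right)^{K/2}.$$

*(b) Under (6), there are two such networks, of equal size and each with $\|gT\|<1$, for which*
$$|C_k-C_k'|\ge K^{-c}\left(\frac{kvg^2}{K}\right)^{K/2}.$$

*Consequently, under (6),*
$$\lim_{K\to\infty}K\,\mathcal E_K^{2/K}=k\,g^2\,p(1-p).$$

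Part (a) justifies prediction by surrogate networks: the coherence of any member of $\mathcal G$ with the observed cumulants attains the optimal rate.

The constant has a simple interpretation. Each new direction reached by $1,T1,T^21,\dots$ uses part of the total variance $v$ of the connectivity. Along $n$ new directions, the mean gain per step is therefore at most $|g|\sqrt{v/n}$. Motifs with $k$ equal branches and $K$ edges reach depth $n=K/k$, and a feature just beyond that depth contributes about $(g^2v/n)^{kn/2}$. The proof of (a) is in Appendix B, and that of (b) is in Appendices C and D.

## V. Motifs of arbitrary shape

Branching chains are a small part of the available local information. One could also count converging motifs, cycles, cliques and every other small pattern. This cannot change the rate $K^{-K/2}e^{O(K)}$, or the dependence of the base on $k$, $p$ and $g$ beyond an absolute factor.

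**Theorem V.1.** *Assume (6) and let $K\ge K_0$. There are two networks in $\mathcal G$, of equal size and each with $\|gT\|<1$, in which every motif of order at most $K$ has exactly the same frequency, and yet*
$$|C_k-C_k'|\ge e^{-c\sqrt K}\left(\frac{kvg^2}{8K}\right)^{K/2}.$$
*Hence*
$$e^{-c\sqrt K}\left(\frac{kvg^2}{8K}\right)^{K/2}\le\mathcal E_K^{\rm all}\le\mathcal E_K\le e^{c\sqrt K}\left(\frac{kvg^2}{K}\right)^{K/2}.$$

The construction is in Appendix E. Taking logarithms gives the motif size needed for a prescribed accuracy.

**Corollary V.2.** *Under (6), the least motif order that determines $C_k$ to within $\varepsilon$ throughout $\mathcal G$ is*
$$(2+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0),$$
*whether one uses motif cumulants alone or all motif frequencies.*

## VI. Conclusion

Heterogeneity can make the series (2) converge slowly or diverge. Within $\mathcal G$, however, the same cumulants always determine coherence with superexponential accuracy. Under (6) we have identified the optimal rate, and shown that other motifs improve its base by at most a factor of 8.

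These results concern exact frequencies and large $K$ at fixed $k,p,g,R$. The bounds are informative only when $K$ exceeds $kvg^2=k(gp)^2(1-p)/p$, so they say little about very sparse networks at fixed $gp$. The networks in the lower bounds grow rapidly with $K$.

Two problems remain open. One is to attain the constant of Theorem IV.1 with a formula as explicit as (5). The other is to close the factor of 8 in Theorem V.1.

## Appendix

### A. Proof of Theorem III.1 and Corollary III.2

**The identity.** Near $z=0$ we have $D(z)=\det(I-zB)e^{z\operatorname{tr}B}$, which is entire. Define the entire vector function
$$\xi(z)=e^{z\operatorname{tr}B}\operatorname{adj}(I-zB)\,1 .$$
Near zero, $\xi=D(I-zB)^{-1}1$ and $q=1-z\langle T(I-zB)^{-1}1\rangle$. Since $Th=Bh+\langle Th\rangle$ and $\langle Bh\rangle=0$, it follows that
$$D=\langle\xi\rangle,\qquad \xi=D\,1+zB\xi,\qquad Q=D-z\langle T\xi\rangle,\qquad (I-zT)\xi=Q\,1. \tag{7}$$
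By (2), also $P_k=Q^kM=\langle\xi^k\rangle$ near zero. Thus $Q$ and $P_k$ are entire, and these identities hold for all $z$.

The determinant formula for a rank-one perturbation gives $\det(I-zT)=\det(I-zB)\,q(z)$ near zero. Therefore
$$Q(z)=\det(I-zT)\,e^{z\operatorname{tr}B} \tag{8}$$
everywhere. If $I-gT$ is invertible, then $Q(g)\ne0$ and $f=\xi(g)/Q(g)$. This proves (4).

**Growth.** We recall the proof of Carleman's inequalities. The modulus of the determinant of $I+X$ is the product of its singular values, and the norm of its adjugate is the product of all but the smallest. Applying $s\le e^{(s^2-1)/2}$ to each factor gives
$$|\Delta(X)|\le e^{\|X\|_{HS}^2/2},\qquad \|e^{-\operatorname{tr}X}\operatorname{adj}(I+X)\|\le e^{(1+\|X\|_{HS}^2)/2}, \tag{9}$$
where $\Delta(X)=\det(I+X)e^{-\operatorname{tr}X}$.

The operator $B$ is $\Theta$ composed with the operator of kernel $\mathsf W-p$. Hence
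$$\|B\|_{HS}^2\le v, \tag{10}$$
and $\|\xi(z)\|\le e^{(1+v|z|^2)/2}$. The kernels of $B$ and $T$ are bounded by 1 in modulus. So (7) bounds both $\|\xi\|_\infty$ and $|Q|$ by $(1+|z|)\|\xi\|$, which proves (3).

**Truncation.** Take $X=-gT$ and $X'=gT(I-gT)^{-1}$. Then $(I+X)(I+X')=I$, so $\Delta(X)\Delta(X')=e^{\operatorname{tr}XX'}$. On $\mathcal G$ we have $\|X\|_{HS}=|g|\sqrt p$ and $\|X'\|_{HS}\le R|g|\sqrt p$. Since $\operatorname{tr}B=\operatorname{tr}T-p$, Eqs. (8) and (9) give
$$|Q(g)|\ge\exp\big(-|g|p-g^2p(R+R^2/2)\big). \tag{11}$$

For entire $\Phi$, the norm $\|\Phi\|_r$ is the root mean square of $\Phi$ on $|z|=r$. The $n$th coefficient is at most $\|\Phi\|_r\,r^{-n}$ in modulus, so for $r\ge2|g|$,
$$|\Phi(g)-[\Phi]_K(g)|\le\|\Phi\|_r\,(|g|/r)^K. \tag{12}$$
Take $r=\sqrt{K/(kv)}$. By (3), the truncation errors of $P_k$ and $Q$ are both at most
$$(1+r)^ke^{k/2}(e\,kvg^2/K)^{K/2}.$$
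On $\mathcal G$, the values $P_k(g)$, $Q(g)$ and $1/Q(g)$ are uniformly bounded, by (3) and (11). This proves (5). ∎

**The corollary.** Now let $r=\sqrt{K/(2kv)}$. By (3), (11) and (12), $[Q^k]_K(g)$ is bounded away from zero for $K\ge K_0$. So $[Q^k]_K/[Q^k]_K(g)$ is admissible in the minimization. Since $[[Q^k]_KM]_K=[P_k]_K$, the minimizer satisfies $\|a\|_r,\|b\|_r\le c\Lambda(r)^k$.

The entire function $\Phi=bQ^k-aP_k$ has $[\Phi]_K=0$ and $\|\Phi\|_r\le c\Lambda(r)^{2k}$. Also $\Phi(g)=Q(g)^k(b(g)-C_k)$. The claim follows from (11) and (12). ∎

### B. Proof of Theorem IV.1(a)

Place the two networks side by side, giving each node set total probability $1/2$. In this appendix, averages and norms refer to that probability space. Let $\sigma=1$ on the first network and $\sigma=-1$ on the second, and put
$$\mathcal T=T\oplus T',\qquad \mathcal B=B\oplus B',\qquad f=(I-g\mathcal T)^{-1}1.$$
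Then $C_k-C_k'=2\langle\sigma f^k\rangle$. Moreover,
$$\|\mathcal T\|_{HS}^2=2p,\qquad \|\mathcal B\|_{HS}^2\le2v,\qquad \|\mathcal Th\|_\infty\le\sqrt2\,\|h\|.$$

Let $\mathcal K_n=\operatorname{span}(1,\mathcal T1,\dots,\mathcal T^n1)$. Equality of the motif moments gives
$$\langle\sigma h_1\cdots h_k\rangle=0\quad\text{if }h_i\in\mathcal K_{n_i}\text{ and }|n|\le K. \tag{13}$$

Apply Gram–Schmidt to $1,\mathcal T1,\dots$ until it terminates, obtaining $\varphi_0=1,\varphi_1,\dots,\varphi_d$. Set $s_j=\langle\varphi_j\,\mathcal T\varphi_{j-1}\rangle\geq0$ for $j\ge1$, with $\varphi_j=0$ for $j>d$. Note that $\sum_j s_j^2\le2p$.

**Step 1: a shared bound on the $s_j$.** Let $\Sigma(b)=\sum_{j\le b}s_j^2$. We claim that
$$\Sigma(a)+\Sigma(b)\le2v\quad\text{whenever }a+b\le K. \tag{14}$$

For $1\le j\le K$, the vector $\varphi_j$ is orthogonal to $1$, and by (13) also to $\sigma$. The range of $\mathcal T-\mathcal B$ lies in $\operatorname{span}(1,\sigma)$, and $\mathcal B$ commutes with multiplication by $\sigma$. Hence
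$$s_j=\langle\varphi_j\,\mathcal B\varphi_{j-1}\rangle=\langle(\sigma\varphi_j)\,\mathcal B(\sigma\varphi_{j-1})\rangle .$$
Consider the rank-one operators
$$\varphi_j\otimes\varphi_{j-1}\quad(1\le j\le\min(a,d)),\qquad \sigma\varphi_i\otimes\sigma\varphi_{i-1}\quad(1\le i\le\min(b,d)).$$
Each family is orthonormal for the Hilbert–Schmidt product. The two families are orthogonal to each other, because $\langle\sigma\varphi_i\varphi_j\rangle=0$ for $i+j\le K$. Bessel's inequality for $\mathcal B$ now gives (14).

Summing (14) over cyclically consecutive pairs of indices, and using $k\geq 2$, we obtain
$$\Sigma(b_1)+\dots+\Sigma(b_k)\le kv\quad\text{whenever }|b|\le K. \tag{15}$$

**Step 2: expanding the response.** The space $\mathcal K_d$ is invariant under $\mathcal T$, so $f=\sum_{n=0}^d\hat f_n\varphi_n$. Let $G$ be the matrix of $I-g\mathcal T$ on $\mathcal K_d$ in this basis. It is upper Hessenberg, with subdiagonal entries $-gs_j$. Cramer's rule and Jacobi's identity for complementary minors give
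$$\hat f_n=(G^{-1})_{n0}=g^ns_1\cdots s_n\frac{\det G_{>n}}{\det G}=g^ns_1\cdots s_n\det\big((G^{-1})_{\le n}\big).$$
The subscripts $>n$ and $\le n$ select principal submatrices.

We have $\|G^{-1}-I\|_{HS}\le|g|R\sqrt{2p}$. Hadamard's inequality and Cauchy–Schwarz therefore bound the last determinant in modulus by $\exp(|g|R\sqrt{2p(n+1)})$.

Since $f=1+g\mathcal Tf$, we can write $f$ as the finite sum $\sum_{n\ge0}y_n$, where $y_0=1$ and $y_n=g\hat f_{n-1}\mathcal T\varphi_{n-1}\in\mathcal K_n$. These terms satisfy
$$\|y_n\|_\infty\le c\,e^{c\sqrt n}\,\Pi\big((n-1)_+\big),\qquad \Pi(b):=\prod_{j=1}^{b}|g|s_j. \tag{16}$$

**Step 3: summing the unmatched terms.** By (13),
$$|C_k-C_k'|\le2\sum_{|n|>K}\prod_{i=1}^k\|y_{n_i}\|_\infty .$$
Fix such an $n$. Put $b_i=(n_i-1)_+$ and $L=K+1-k$, so that $|b|=L+t$ for some $t\ge0$. Choose integers $0\le b_i'\le b_i$ with $|b'|=L$.

By (15), the squares of the $L$ factors of $\prod_i\Pi(b_i')$ sum to at most $kvg^2$. The squares of the other $t$ factors of $\prod_i\Pi(b_i)$ sum to at most $2kpg^2$. The inequality of arithmetic and geometric means gives
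$$\prod_i\Pi(b_i)\le\Big(\frac{kvg^2}{L}\Big)^{L/2}\Big(\frac{2kpg^2}{t}\Big)^{t/2},$$
where the last factor is 1 if $t=0$.

For a given $t$ we have $|n|\le K+t+1$, so there are at most $(K+t+2)^k$ choices of $n$. By (16),
$$|C_k-C_k'|\le c\Big(\frac{kvg^2}{L}\Big)^{L/2}\sum_{t\ge0}(K+t+2)^k e^{c\sqrt{K+t+1}}\Big(\frac{2kpg^2}{t}\Big)^{t/2}.$$
The sum is at most $e^{c\sqrt K}$. Replacing $L$ by $K$ costs only a power of $K$. ∎

### C. From weighted kernels to networks

Our examples are easiest to describe as kernels with values in $[0,1]$. The definitions of $T$, $p$, $C_k$ and motif frequencies apply to these without change. The next lemma converts them into networks, keeping all required equalities exact.

**Lemma C.1.** *Let $V$ be finite, let $\mathsf W:V\times V\to[0,1]\cap\mathbb Q$, and let $\ell\ge2$ be a common denominator of its values. There is a network $\mathsf W^\sharp$, whose size depends only on $|V|$ and $\ell$, with the following properties.*

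*(i) Its nodes form a product $V\times\Omega$. With respect to the functions on $V$ and their orthogonal complement, $T^\sharp=T\oplus Z$ with $\|Z\|\le\ell^{-1/2}$. In particular, $p$ and the motif moments are preserved, and so is $C_k$ if $\ell>g^2$.*

*(ii) Given $|V|$ and $\ell$, the frequencies of all motifs of order at most $K$ in $\mathsf W$ determine those in $\mathsf W^\sharp$.*

*Proof.* A node is a triple $(x,j,\pi)$, where $x\in V$, $j\in\{1,\dots,\ell\}$, and $\pi=(\pi_y)_{y\in V}$ is a family of permutations of $\{1,\dots,\ell\}$. Set
$$\mathsf W^\sharp\big((x,j,\pi),(y,j',\pi')\big)=\mathbf 1[\pi_y(j')\le\ell\,\mathsf W(x,y)].$$
Averaging over either $j'$ or $\pi$ gives $\mathsf W(x,y)$. This yields the direct sum, where $Z$ has kernel $\mathsf W^\sharp-\mathsf W$.

Fix $x$ and let $\pi$ be uniform. The indicators above are independent for different $y$. For a given $y$, their covariance matrix is $\frac{\ell}{\ell-1}\mathsf W(x,y)(1-\mathsf W(x,y))$ times an orthogonal projection, so it has norm at most 1. If $\bar h$ is the average of $h$ over $\pi'$, then
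$$\|Zh\|^2\le(|V|\ell)^{-2}\sum_{y,j'}|\bar h(y,j')|^2\le\|h\|^2/\ell .$$
This proves (i).

For (ii), assign independent nodes $(x_u,j_u,\pi_u)$ to the vertices of a motif of order at most $K$. Condition on all $x_u$ and $j_u$. Let $r_{uy}$ be the number of distinct values of $j_{u'}$ among the edges $(u,u')$ with $x_{u'}=y$. The probability that all edges are present is
$$\prod_{u,y}\binom{\ell\,\mathsf W(x_u,y)}{r_{uy}}\Big/\binom{\ell}{r_{uy}} .$$
Fix the $j_u$ and the pattern of equalities among the $x_u$. The expression is then a fixed polynomial of degree at most $K$ in the values $\mathsf W(x_u,x_{u'})$. By inclusion–exclusion, its sum over the $x_u$ with that pattern is a fixed linear combination of unrestricted sums. Up to powers of $|V|$, these are frequencies in $\mathsf W$ of multigraphs with at most $K$ edges. ∎

The kernels below have mean $p$ and satisfy $\|T\|\le p+o(1)$ as $K\to\infty$. Under (6), for large $K$ and $\ell$, the resulting networks therefore satisfy $\|gT^\sharp\|\le1-1/R$ and lie in $\mathcal G$.

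### D. Proof of Theorem IV.1(b)

**A kernel that spreads its variance along a long chain.** Let $m$ be the least multiple of the denominator of $p$ with $k(4m-6)>K$. Thus $4m=K/k+O(1)$. A node is a tuple $(t,i,S,\omega)$, where
$$t\in\{0,1\},\qquad i\in\mathbb Z_m,\qquad S\subset\mathbb Z_m\text{ with }|S|=pm,\qquad \omega\in\{\pm1\}^{k-1}.$$
Define
$$\mathsf U(x,y)=\begin{cases}\mathbf 1[i_y\in S_x]-p,&t_x=t_y,\\ \mathbf 1[i_x-t_y\in S_y]-p,&t_x\ne t_y,\end{cases}$$
and let $U$ be its operator. Every row and column of $\mathsf U$ has mean zero. For uniform $S$,
$$\operatorname{Cov}(\mathbf 1[i\in S],\mathbf 1[a\in S])=\frac{vm}{m-1}\Big(\mathbf 1[i=a]-\frac1m\Big). \tag{17}$$
By (17), each of the four blocks of $U$ indexed by $(t_x,t_y)$ has norm $\lambda=\sqrt{v/(4(m-1))}$. Hence $\|U\|\le4\lambda$.

Consider the mean-zero functions
$$\alpha_{t,a}(x)=\mathbf 1[t_x=t]\big(\mathbf 1[i_x=a]-1/m\big),\qquad \beta_{t,a}(x)=\mathbf 1[t_x=t]\big(\mathbf 1[a\in S_x]-p\big).$$
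Independence of $i$ and $S$, together with (17), gives
$$U\alpha_{t,a}=\frac1{2m}\beta_{t,a},\qquad U\beta_{t,a}=\frac{vm}{2(m-1)}\alpha_{1-t,a+t}.$$
In particular, $U^4\alpha_{0,a}=\lambda^4\alpha_{0,a+1}$.

Put $\alpha=\alpha_{0,0}$ and $\zeta=\alpha_{0,m-2}-\alpha_{0,m-1}$. The function $\zeta$ is orthogonal to every $\beta_{t,a}$ and every $\alpha_{1,a}$. Therefore
$$\langle\zeta\,U^l\alpha\rangle=\frac{\lambda^l}{2m}\times\begin{cases}1,&l\equiv4m-8\pmod{4m},\\-1,&l\equiv4m-4\pmod{4m},\\0,&\text{otherwise.}\end{cases} \tag{18}$$

**Two endings for the chain.** Let
$$\psi^\pm=(\omega_1+\dots+\omega_{k-1}\pm\omega_1\cdots\omega_{k-1})/k .$$
Any $k-1$ of the $k$ summands are independent uniform signs. So $\psi^+$ and $\psi^-$ have mean zero and equal moments of order less than $k$, while their $k$th moments differ by $2\,k!/k^k$.

With $\delta=v/(2m)$, define
$$\mathsf W^\pm(x,y)=p+(1-1/m)\,\mathsf U(x,y)+\delta\alpha(x)+\delta\psi^\pm(x)\zeta(y).$$
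The sum of the first two terms lies in $[p/m,\,1-(1-p)/m]$, and the sum of the last two has modulus at most $v/m$. Thus $\mathsf W^\pm$ takes rational values in $[0,1]$. It has mean $p$, and $\|T^\pm\|\le p+4\lambda+2\delta$.

**The motif moments agree.** Let $T_0$ be the operator obtained by deleting the last term of $\mathsf W^\pm$. The kernels do not depend on $\omega_y$, so $T^\pm\psi^\pm=0$. Hence, for $j\ge1$,
$$(T^\pm)^j1=T_0^j1+\eta_j\psi^\pm,\qquad \eta_j=\delta\langle\zeta\,T_0^{j-1}1\rangle .$$
The function $T_0^{j-1}1$ does not depend on $\omega$, and lies in the span of $1,\alpha,\dots,U^{j-2}\alpha$. By (18), $\eta_j=0$ for $j<4m-6$.

A branching motif of order at most $K$ has fewer than $k$ branches of length at least $4m-6$. Its frequency therefore involves only moments of $\psi^\pm$ of order less than $k$, and is the same for both kernels.

**The coherences differ.** Put $g'=g(1-1/m)$ and $\theta=(g'\lambda)^4$. Solving $f=1+gT^\pm f$ gives $f^\pm=f_0+\eta\psi^\pm$, where
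$$f_0=\frac{1+g\delta(I-g'U)^{-1}\alpha}{1-gp}.$$
By (18),
$$\eta=g\delta\langle\zeta f_0\rangle=\frac{g^2\delta^2}{2m(1-gp)}\cdot\frac{\theta^{m-2}(1-\theta)}{1-\theta^m}.$$
Since $f_0$ does not depend on $\omega$,
$$C_k^+-C_k^-=2\,k!\,k^{-k}\eta^k .$$
Finally, $\sqrt\theta=(1+O(1/K))\,kvg^2/K$ and $2km=K/2+O(1)$. It follows that $\eta^k\ge K^{-c}(kvg^2/K)^{K/2}$. Applying Lemma C.1(i) to both kernels with the same large $\ell$ finishes the proof. ∎

### E. Proof of Theorem V.1

Let $\rho=\min(p,1-p)\geq v$ and $L=\lfloor K/k\rfloor+1$, where $K\ge k$.

**Finite substitutes for random phases.** Call a complex number rational if its real and imaginary parts are rational. We need independent variables $\omega_1,\dots,\omega_L$, each taking finitely many rational values on the unit circle with rational probabilities. Their moments should satisfy
$$\mathbf E\,\omega_j^l=0\quad(1\le l\le K),\qquad\text{except that}\quad \mathbf E\,\omega_L^k=1/4. \tag{19}$$

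These are the moments of the strictly positive densities $1$ and $1+\frac12\cos k\vartheta$ on the circle. Each moment vector lies in the interior of the convex hull of the curve $\{(\omega,\dots,\omega^K):|\omega|=1\}$. Otherwise a supporting hyperplane would give a nonzero, nonnegative trigonometric polynomial with zero integral against a positive density.

Rational points are dense in the circle, so each moment vector is a convex combination of finitely many rational points of the curve. The weights solve a rational linear system, and can be chosen rational and nonnegative. By repeating points, we realize all the $\omega_j$ on one finite uniform probability space $\Omega_0$.

**The kernels.** Let $m$ be the least multiple of the denominator of $p$ with $2\rho m^2\ge L$. Consider the digraph on $\mathbb Z_m$ with arcs from each $a$ to $a+1,\dots,a+2\rho m$. It is connected and regular, so it has an Euler circuit. Let $a_0\to a_1\to\dots\to a_L$ be its first $L$ arcs, which are distinct.

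The node set is $\mathbb Z_m\times\Omega_0$, and $a(x)$ is the first coordinate of $x$. Put $\mathsf W_*(x,y)=1/2$ if $a(y)\to a(x)$ is an arc. On the other pairs, put $\mathsf W_*=0$ if $p\le1/2$ and $\mathsf W_*=1$ if $p>1/2$. Every row and column of this nonnegative kernel has mean $p$, so its operator has norm $p$.

Let $\phi_j(x)=\mathbf 1[a(x)=a_j]\,\omega_j(x)$, with $\omega_0=1$. For rational $\tau$ with $|\tau|=1$, define
$$\mathsf W_\tau(x,y)=\mathsf W_*(x,y)+\frac12\operatorname{Re}\Big[\tau\phi_1(x)\overline{\phi_0(y)}+\sum_{j=2}^L\phi_j(x)\overline{\phi_{j-1}(y)}\Big].$$
We call the $L$ terms in brackets *links*. They have disjoint supports, on which $\mathsf W_*=1/2$. So $\mathsf W_\tau$ takes rational values in $[0,1]$, and it has mean $p$. The $\phi_j$ are orthogonal with squared norm $1/m$, which gives $\|T_\tau\|\le p+1/(2m)$.

**Small motifs do not detect $\tau$.** Take a motif with at most $K$ edges, and expand its frequency. In each term, every edge contributes $\mathsf W_*$, a link, or the conjugate of a link. Let $l_j$ be the number of edges contributing link $j$, minus the number contributing its conjugate. The term depends on $\tau$ only through the factor $\tau^{l_1}$.

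At each vertex of the motif, the exponent of each $\omega_j$ lies in $[-K,K]$. By (19), the term has zero expectation unless all these exponents are zero for $j<L$, and lie in $\{0,\pm k\}$ for $j=L$.

Summed over the vertices, the exponent of $\omega_j$ is $l_j-l_{j+1}$ for $j<L$, and $l_L$ for $j=L$. A surviving term therefore has $l_1=\dots=l_L\in k\mathbb Z$. But $\sum_j|l_j|\le K<kL$, which forces $l_1=0$. The frequency is thus independent of $\tau$.

**The coherence does detect $\tau$.** From (19) we obtain
$$T_\tau1=p+\frac{\operatorname{Re}(\tau\phi_1)}{2m},\qquad T_\tau\operatorname{Re}(\tau\phi_j)=\frac{\operatorname{Re}(\tau\phi_{j+1})}{4m}\quad(1\le j<L),$$
and $T_\tau\operatorname{Re}(\tau\phi_L)=0$. With $\lambda=g/(4m)$, the response is therefore
$$f=\frac1{1-gp}\Big(1+\sum_{j=1}^L\lambda^j\big(\tau\phi_j+\overline{\tau\phi_j}\big)\Big).$$
By (19), the only surviving terms of $\langle f^k\rangle$ that depend on $\tau$ come from $(\tau\phi_L)^k$ and its conjugate. Hence
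$$C_k(\tau)=\text{const}+\frac{\lambda^{kL}\operatorname{Re}\tau^k}{2m(1-gp)^k}.$$

Compare $\tau=1$ with a rational $\tau$ for which $\operatorname{Re}\tau^k\le0$. We have $K<kL\le K+k$ and
$$\lambda^2=\big(1+O(K^{-1/2})\big)\frac{k\rho g^2}{8K}.$$
The two coherences thus differ by at least $e^{-c\sqrt K}(kvg^2/(8K))^{K/2}$. Both parts of Lemma C.1, with a common large $\ell$, give the required networks. The upper bounds follow from Theorem IV.1(a). ∎
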